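\documentclass[journal,draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{ndef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\begin{document}
\title{A Short Derivation of the Age of Information in a Markovian Multi-source System Powered by Energy Harvesting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a transmitter that serves several sources of status updates, has no waiting room, and runs on harvested energy stored in a finite battery. Updates and energy packets arrive as independent Poisson processes, service times are exponential, energy is harvested only while the server is idle, and each delivery costs one energy packet. Abd-Elmagid and Dhillon found the average and the moment generating function (MGF) of the Age of Information (AoI) in this model under non-preemptive, source-agnostic preemptive, and source-aware preemptive service. Their proof uses stochastic hybrid systems and treats the six formulas one at a time. We give one short proof of all six, for any number of sources and any battery capacity. The limiting AoI is the sum of two independent random variables. The first is exponential, and the second is the same for the three disciplines and is computed from a single tridiagonal system. It also follows that the three limiting ages are stochastically ordered, and that the gaps between their averages do not depend on the harvesting rate or the battery capacity.
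\end{abstract}

\section{Introduction}\label{sec:intro}
In a status update system, a {\it transmitter} reports measurements to a {\it destination} whose view of the measured processes should stay current. The Age of Information (AoI) of a source \cite{kaul2012} is the age of the newest measurement from that source available at the destination. When the transmitter is powered by energy harvesting (EH) and is shared by several sources, an update can be lost because the battery is empty, because the server is occupied, or because a later update preempts it.

Abd-Elmagid and Dhillon \cite{AD} determined the average and the moment generating function (MGF) of AoI in a Markovian model of such a system under three queueing disciplines. The purpose of this paper is to prove their formulas more simply. The proof rests on a cancellation. At every battery level, preemption multiplies the stationary probability that an update is admitted by a certain factor, and it divides the probability that an admitted update is delivered by the same factor. The discipline then survives in the answer only as the rate of one exponential random variable.

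\subsection{Related Work}
The stochastic hybrid systems (SHS) method for AoI was developed in \cite{YK,Yates}. For an EH transmitter with one source, it was used to find the average AoI in \cite{farazi} and the MGF in \cite{ADsingle}. The multi-source formulas are Theorems 1--6 of \cite{AD}, whose proof is the only one known to us. It specifies an SHS with a two-component age vector for each discipline. For each of these, it solves the first-moment equations, checks that the solution is non-negative so that the convergence theorem of \cite{Yates} applies, and then solves the MGF equations.

Our argument draws on ideas developed for systems without EH. Inoue et al.\ \cite{inoue} expressed the distribution of AoI through those of the delay and the peak AoI, and Kesidis et al.\ \cite{kesidis} analyzed bufferless systems by Palm calculus. The closest antecedent of our decomposition is Lemma 1 of Moltafet et al.\ \cite{moltafet}. It factors the MGF of AoI in a multi-source M/G/1/1 queue, under the same three disciplines, into a system time term and an interdelivery term. Its proof uses that the deliveries of a source form a renewal process, whereas here the battery carries information from one delivery to the next. Representations of AoI as an independent sum also appear in \cite{Yates}.

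Following a tagged update from its admission until the next delivery of its source is the idea behind the absorbing Markov chain method of Akar and Gamgam \cite{AG}. Akar and Ulukus \cite{AU} apply that method to the Erlang loss system, and they too use the fact that preemption leaves the occupancy process unchanged. We borrow both ideas. The elimination that produces the continued fraction in the final formulas is standard, and it is also used in \cite{AD}. What we add is the cancellation described above, which removes the discipline before any linear system for the age is written down.

\subsection{Contributions}
All results concern the model of Section \ref{sec:model}, which is that of \cite{AD}.

{\it One proof for the three disciplines.} Theorem \ref{thm:dec} splits the limiting AoI into an exponential term and a term common to the three disciplines. Its proof also gives convergence from any deterministic initial condition. Theorem \ref{thm:mgf} obtains the MGF from one tridiagonal system, and Theorem \ref{thm:avg} obtains the average by differentiating that system. Together they give the formulas of \cite[Theorems 1--6]{AD}. These proofs use no SHS theory, no reset maps, and no result from \cite{AD}.

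{\it Consequences of the decomposition.} The three limiting ages are stochastically ordered, which extends the comparison in \cite{AD} of their averages and, for a battery of capacity two, of their second moments. The gaps between the averages, given in \cite{AD} as sums over battery levels, turn out not to depend on the energy parameters.

\section{System Model}\label{sec:model}
\subsection{Network Model}
There are $N\ge1$ sources, one server, no waiting room, and a battery that holds at most $B$ energy packets, where $1\le B<\infty$. Updates of source $i$ arrive at rate $\lambda_i>0$ and energy packets arrive at rate $\eta>0$, all as independent Poisson processes. Service times are independent and exponential with rate $\mu>0$. An energy packet is stored only if the server is idle and the battery is not full. One energy packet is removed at each delivery, so the battery level is constant during a busy period. We write
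\[
\lambda=\sum_{i=1}^N\lambda_i,\qquad \lambda_{-1}=\lambda-\lambda_1,\qquad
(\rho,\rho_1,\rho_{-1})=\frac1\mu(\lambda,\lambda_1,\lambda_{-1}).
\]
Since the sources can be renumbered, it is enough to study source 1.

\begin{ndef}
The AoI $\Delta(t)$ is $t$ minus the arrival time of the last update of source 1 delivered by time $t$.
\end{ndef}

The condition of the system at time 0, including the ages of the updates then present at the server and the destination, is deterministic and otherwise arbitrary.

\subsection{Queueing Disciplines}
An update that finds the server idle is admitted to service if the battery is non-empty, and is lost otherwise. The three last-come-first-served (LCFS) disciplines of \cite{AD} differ in their treatment of an update that finds the server busy.
\begin{itemize}
\item {\it LCFS-WP (without preemption):} the update is lost.
\item {\it LCFS-PS (source-agnostic preemption):} it replaces the update in service.
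\item {\it LCFS-SA (source-aware preemption):} it replaces the update in service if the two have the same source, and is lost otherwise.
\end{itemize}
A replaced update is discarded. Thus an update of source 1 leaves service, by delivery or by preemption, at the total rate
\begin{equation}\label{eq:theta}
\theta=\begin{cases}
\mu,&\text{LCFS-WP},\\
\mu+\lambda,&\text{LCFS-PS},\\
\mu+\lambda_1,&\text{LCFS-SA}.
\end{cases}
\end{equation}

\section{Problem Statement and Solution Approach}\label{sec:approach}
We want to show that the limits
\[
M(s)=\lim_{t\to\infty}\E\big[e^{s\Delta(t)}\big],\qquad
\bar\Delta=\lim_{t\to\infty}\E[\Delta(t)]
\]
exist, the first for all $s$ below some positive threshold, and to compute them. We start with the part of the system that does not depend on the discipline.

Let $X(t)=(k,0)$ if the battery level is $k$ and the server is idle, and $X(t)=(k,1)$ if the level is $k$ and the server is busy. Define $\pi_0,\dots,\pi_B$ and $\Pi$ by
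\begin{equation}\label{eq:pi}
\pi_k=\pi_0\Big(\frac\eta\lambda\Big)^k,\qquad
\Pi=\sum_{k=1}^B\pi_k,\qquad \pi_0+(1+\rho)\Pi=1.
\end{equation}
Let $r_0=\eta$, $r_B=\lambda$, and $r_k=\eta+\lambda$ for $0<k<B$. Throughout, a quantity indexed by a level outside $\{0,\dots,B\}$ is zero.

\begin{prop}\label{prop:chain}
Under each discipline, $X$ is the irreducible Markov chain with transitions
\[
(k-1,0)\xrightarrow{\ \eta\ }(k,0)\xrightarrow{\ \lambda\ }(k,1)\xrightarrow{\ \mu\ }(k-1,0),\qquad 1\le k\le B.
\]
Its stationary probabilities are $\pi_k$ at $(k,0)$ and $\rho\pi_k$ at $(k,1)$. Given the path of $X$, each busy period that begins after time 0 delivers an update of source 1 with probability $\lambda_1/\lambda$, independently of the other busy periods.
\end{prop}
\begin{IEEEproof}
By memorylessness, we can drive the system by three independent Poisson processes: energy packets at rate $\eta$, updates at rate $\lambda$, and service ticks at rate $\mu$. A tick delivers the update in service, if there is one. The updates carry independent source labels, equal to $i$ with probability $\lambda_i/\lambda$. An arrival during a busy period does not change $X$, so $X$ has the stated transitions and is determined without the labels.

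The label delivered in a busy period is that of its first arrival under LCFS-WP and LCFS-SA, and that of its last arrival under LCFS-PS. These arrivals are distinct for distinct busy periods and are selected without looking at the labels, which proves the last assertion. Finally, the balance equation at $(k,1)$ is $\mu\rho\pi_k=\lambda\pi_k$, and that at $(k,0)$ is
\begin{equation}\label{eq:balance}
r_k\pi_k-\eta\pi_{k-1}=\lambda\pi_{k+1},\qquad 0\le k\le B,
\end{equation}
which follows from \eqref{eq:pi}.
\end{IEEEproof}

Let $S_k(z)$ be the probability that a system started in $(k,0)$ delivers no update of source 1 during $[0,z]$, and set
\begin{equation}\label{eq:h}
h(z)=\lambda_1\sum_{k=1}^{B}\pi_kS_{k-1}(z),\qquad z\ge0.
\end{equation}
By Proposition \ref{prop:chain}, the functions $S_k$ and $h$ are the same for the three disciplines.

\begin{theorem}\label{thm:dec}
The function $h$ is a probability density. Let $A$ have density $h$, and let $T$ be an independent exponential random variable with the rate $\theta$ in \eqref{eq:theta}. Then $\Delta(t)$ converges in distribution to $T+A$. All moments converge as well, and there is an $s_0>0$ such that
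\begin{equation}\label{eq:dec}
M(s)=\frac{\theta}{\theta-s}\,\E\big[e^{sA}\big]<\infty,\qquad s<s_0.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:dec}.
\end{IEEEproof}

\begin{cor}\label{cor:order}
The limiting ages satisfy $\Delta^{\rm PS}\le_{\rm st}\Delta^{\rm SA}\le_{\rm st}\Delta^{\rm WP}$ in the usual stochastic order. For every $\eta$ and $B$,
\[
\bar\Delta^{\rm WP}-\bar\Delta^{\rm SA}=\frac1\mu-\frac1{\mu+\lambda_1},\qquad
\bar\Delta^{\rm SA}-\bar\Delta^{\rm PS}=\frac1{\mu+\lambda_1}-\frac1{\mu+\lambda}.
\]
\end{cor}
\begin{IEEEproof}
Realize the three limits as $Z/\theta+A$, using the same $A$ and the same independent unit-rate exponential random variable $Z$.
\end{IEEEproof}

\section{The MGF of AoI for the Three Queueing Disciplines}\label{sec:mgf}
It remains to compute the MGF of $A$. Define the following functions of $s$:
\begin{gather}
a=\frac{\mu\lambda_{-1}}{\mu-s},\qquad
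\varphi=(\mu-s)(\lambda-s-a)=\mu\lambda_1-s(\mu+\lambda-s),\label{eq:aphi}\\
d_B=\lambda-s,\qquad d_k=r_k-s-\frac{\eta a}{d_{k+1}}\quad(0\le k<B),\label{eq:d}\\
w_k(s)=\frac{a^k}{d_0d_1\cdots d_k}\quad(0\le k\le B).\label{eq:w}
\end{gather}
We take $a^0=1$ even when $a=0$, so the single-source case is included.

\begin{theorem}\label{thm:mgf}
There is an $s_0>0$ such that, under each of the three disciplines and for all $s<s_0$,
\begin{equation}\label{eq:mgf}
M(s)=\frac{\lambda_1}{\varphi}\left[\frac{\theta(\mu+\lambda-s)}{\theta-s}\,\Pi+\mu V(s)\right],
\qquad
V(s)=\frac{\theta\lambda_1}{\theta-s}\sum_{k=0}^{B-1}\pi_{k+1}w_k(s).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:mgf}.
\end{IEEEproof}

\begin{cor}[Theorems 4--6 of \cite{AD}]\label{cor:mgf}
Let $\bar s=s/\mu$ and $D=(1-\bar s)(\rho-\bar s)-\rho_{-1}$. For $s<s_0$, with $V$ evaluated at the corresponding $\theta$,
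\begin{align*}
M^{\rm WP}(s)&=\frac{\rho_1\big[(1+\rho-\bar s)\Pi+(1-\bar s)V(s)\big]}{(1-\bar s)D},\\
M^{\rm PS}(s)&=\frac{\rho_1\big[1-\pi_0+V(s)\big]}{D},\\
M^{\rm SA}(s)&=\frac{\rho_1\big[(1+\rho-\bar s)(1+\rho_1)\Pi+(1+\rho_1-\bar s)V(s)\big]}{(1+\rho_1-\bar s)D}.
\end{align*}
\end{cor}
\begin{IEEEproof}
Substitute \eqref{eq:theta} into \eqref{eq:mgf}, and use $\varphi=\mu^2D$ and $(1+\rho)\Pi=1-\pi_0$.
\end{IEEEproof}

\begin{remark}\label{rem:dict}
The notation of \cite{AD} translates as follows. Its idle state at level $k$ has probability $\pi_k$, so its $\bar\pi_1$ is our $\pi_0$. Its busy state at level $k$ has probability $\rho\pi_k$, which under LCFS-SA is split into the parts $\lambda_i\pi_k/\mu$. Its constants are $c^s_0=\bar c^s_{-1}=d_0/a$ and $c^s_{2k}=\bar c^s_{k-1}=d_k$ for $k\ge1$. Hence $a^{j-1}/\prod_{k=0}^jc^s_{2k}=w_j(s)$, and its $\bar v^s_{10}$ equals $V(s)$ in all three cases. Its constants without the superscript $s$ are the values at $s=0$.
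\end{remark}

\section{The Average AoI for the Three Queueing Disciplines}\label{sec:avg}
By Theorem \ref{thm:dec}, the average AoI is $M'(0)$.

\begin{theorem}\label{thm:avg}
Under each of the three disciplines,
\begin{equation}\label{eq:avg}
\bar\Delta=\frac{1+\rho}{\lambda_1}+\Big(\frac{\mu+\lambda}{\theta}-1\Big)\frac\Pi\mu
+\sum_{k=0}^B\Big[\pi_k+\Big(\rho_{-1}+\frac{\lambda_1}{\theta}\Big)\pi_{k+1}\Big]w_k(0).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:avg}.
\end{IEEEproof}

\begin{table}[ht]
\centering
\caption{The coefficients in \eqref{eq:avg}.}\label{tab:avg}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Discipline & $(\mu+\lambda)/\theta-1$ & $\rho_{-1}+\lambda_1/\theta$ & Result in \cite{AD}\\ \hline
LCFS-WP & $\rho$ & $\rho$ & Theorem 1\\ \hline
LCFS-PS & $0$ & $\rho(1+\rho_{-1})/(1+\rho)$ & Theorem 2\\ \hline
LCFS-SA & $\rho_{-1}/(1+\rho_1)$ & $\rho_{-1}+\rho_1/(1+\rho_1)$ & Theorem 3\\ \hline
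\end{tabular}
\end{table}

Table \ref{tab:avg} and Remark \ref{rem:dict} turn \eqref{eq:avg} into the three averages of \cite{AD}, where the sum over $k$ is called $\bar v_{10}$. For LCFS-SA, the first two terms of \eqref{eq:avg} appear there in the equivalent form
\[
\frac{1+\rho}{\mu\rho_1(1+\rho_1)}+\frac{(1+\rho)(1-\rho_1\Pi)}{\mu(1+\rho_1)}+\frac{\rho\Pi}{\mu}.
\]

\begin{remark}
Theorems 1--3 of \cite{AD} also state that the stationary first-moment SHS equations have a non-negative solution. This is the hypothesis under which \cite[Theorem 1]{Yates} gives convergence to that solution. We do not need it, but it follows from Theorem \ref{thm:dec}. The SHS age vector $\mathbf x=[x_0,x_1]$ has $x_0=\Delta$ and is only ever reset to $[x_0,0]$, $[x_0,x_0]$ or $[x_1,0]$. Started from zero, it satisfies $0\le x_1\le x_0$. If $q(t)$ is the discrete SHS state, the vectors $\mathbf v_q(t)=\E[\mathbf x(t);\,q(t)=q]$ are therefore non-negative and bounded. By \cite{YK}, they obey
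\[
\dot{\mathbf v}_q=\Pr(q(t)=q)\,[1,1]+\sum_{l\text{ into }q}\lambda^{(l)}\mathbf v_{q_l}\mathbf A_l-\mathbf v_q\sum_{l\text{ out of }q}\lambda^{(l)},
\]
where transition $l$ has origin $q_l$, rate $\lambda^{(l)}$ and reset matrix $\mathbf A_l$. Average over $[0,t]$ and let $t\to\infty$ along a sequence on which the averages of all $\mathbf v_q$ converge. The left side tends to zero, so the limits form the required solution.
\end{remark}

\section{A Numerical Example}
Take $B=2$, $\mu=\lambda=\eta=1$ and $\lambda_1=1/2$. Then $\pi_0=\pi_1=\pi_2=1/5$. At $s=0$ we have $(d_0,d_1,d_2)=(2/3,3/2,1)$ and $(w_0,w_1,w_2)=(3/2,1/2,1/4)$. Equation \eqref{eq:avg} gives $\bar\Delta=17/4+1/\theta$, that is,
\[
\bar\Delta^{\rm WP}=\frac{21}4,\qquad \bar\Delta^{\rm SA}=\frac{59}{12},\qquad \bar\Delta^{\rm PS}=\frac{19}4.
\]
The first and third values agree with the expanded formulas in \cite[Corollaries 7 and 9]{AD}. The second agrees with the general branch of \cite[Corollary 11]{AD}. The branch of that corollary for $\eta=\lambda$ gives $287/60$ and appears to contain a misprint.

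\section{Conclusion}
This paper rederived the average and the MGF of AoI in the multi-source EH model of \cite{AD}. The three disciplines share the law of the delivery times of each source. They differ only in the age that an update has when it is delivered, which contributes an independent exponential term to the limiting AoI. One tridiagonal system therefore yields all six formulas. The argument uses both the exponential service times and the constancy of the battery level during a busy period, and we make no claim for models without these properties.

\appendices
\section{Proof of Theorem \ref{thm:dec}}\label{app:dec}
Let $G_t$ be the event that some update of source 1 arriving after time 0 is delivered by time $t$. From any state, a service tick followed by an energy packet, an update of source 1, and another tick produces such a delivery. Each unit time interval contains exactly this sequence of events with a fixed positive probability, independently over disjoint intervals. Hence there are $C<\infty$ and $\gamma\in(0,\mu)$ such that
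\begin{equation}\label{eq:tail}
\Pr(G_t^c)\le Ce^{-\gamma t},\qquad S_k(t)\le Ce^{-\gamma t}.
\end{equation}

For $1\le k\le B$, let $\alpha_k(\tau)$ be the probability that an update of source 1 arriving at time $\tau$ would be admitted at battery level $k$. Apart from the idle state $(k,0)$, admission occurs in no busy period under LCFS-WP, in every busy period under LCFS-PS, and in the busy periods of source 1 under LCFS-SA. By Proposition \ref{prop:chain}, $\alpha_k(\tau)$ tends to $\pi_k$, $(1+\rho)\pi_k$ and $(1+\rho_1)\pi_k$, respectively. (A busy period in progress at time 0 lasts until $\tau$ with probability $e^{-\mu\tau}$ and does not affect the limit.) In all three cases,
\begin{equation}\label{eq:alpha}
\lim_{\tau\to\infty}\alpha_k(\tau)=\frac\theta\mu\,\pi_k.
\end{equation}

An update admitted at level $k$ is delivered after a time $y$ with the (possibly defective) density $\mu e^{-\theta y}$, and the system then starts afresh from $(k-1,0)$. The probability that it is the last delivered update of source 1 at time $x$ after its arrival is therefore
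\begin{equation}\label{eq:H}
H_k(x)=\int_0^x\mu e^{-\theta y}S_{k-1}(x-y)\dd y.
\end{equation}
On $G_t$, exactly one update arriving in $(0,t]$ has this property at time $t$, and its age is $\Delta(t)$. Off $G_t$, none has it. Summing over the Poisson arrivals of source 1 gives\footnote{This is the Mecke equation \cite[Theorem 4.1]{LP}: for a Poisson process $\Phi$ of rate $\nu$ and measurable $g\ge0$, $\E\sum_{\tau\in\Phi}g(\tau,\Phi)=\nu\int\E[g(\tau,\Phi\cup\{\tau\})]\dd\tau$. The other driving processes are independent of $\Phi$ and are averaged over.}
\begin{equation}\label{eq:mecke}
\E\big[F(\Delta(t));G_t\big]=\lambda_1\sum_{k=1}^B\int_0^tF(x)\,\alpha_k(t-x)\,H_k(x)\dd x
\end{equation}
for every measurable $F\ge0$.

Suppose that $F(x)\le ce^{\sigma x}$ for some $c$ and some $\sigma\in[0,\gamma)$. Then $FH_k$ is integrable by \eqref{eq:tail}, and $\E[F(\Delta(t));G_t^c]\to0$ because $\Delta(t)$ is at most $t$ plus a constant. Since $\alpha_k\le1$, dominated convergence applies to \eqref{eq:mecke}. The factors $\mu$ in \eqref{eq:alpha} and \eqref{eq:H} cancel, leaving
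\[
\lim_{t\to\infty}\E\big[F(\Delta(t))\big]=\int_0^\infty\!\!\int_0^\infty F(y+z)\,\theta e^{-\theta y}\,h(z)\dd y\dd z.
\]
The choice $F=1$ shows that $h$ is a probability density, so the right side is $\E[F(T+A)]$. Taking for $F$ indicators, powers, and $e^{sx}$ with $s<s_0=\gamma$ proves the theorem.
\hfill\IEEEQED

\section{Proof of Theorem \ref{thm:mgf}}\label{app:mgf}
For $s\le0$ we have $\varphi>0$ and $0\le a<\lambda$. Downward induction in \eqref{eq:d} then gives $d_k\ge\lambda$ for $k\ge1$, and $d_0>0$. By continuity, we may decrease $s_0>0$ so that $\varphi$ and all $d_k$ are positive for $s<s_0$. Fix such an $s$.

Kill $X$ at the first delivery of source 1. By Proposition \ref{prop:chain}, the result is a Markov chain that still leaves $(k,1)$ at rate $\mu$, but moves from there to $(k-1,0)$ only at rate $\mu\lambda_{-1}/\lambda$. Start it with mass $\lambda_1\pi_{k+1}$ at each state $(k,0)$. By \eqref{eq:h}, the total mass surviving at time $z$ is $h(z)$. Let $u_k$ and $b_k$ be the integrals over $z\ge0$ of $e^{sz}$ times the mass at $(k,0)$ and at $(k,1)$, respectively. They are finite by \eqref{eq:tail}, and together they sum to $\E[e^{sA}]$.

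Multiply the Kolmogorov forward equations by $e^{sz}$ and integrate by parts. This gives $(\mu-s)b_k=\lambda u_k$ for $1\le k\le B$, and
\[
(r_k-s)u_k=\lambda_1\pi_{k+1}+\eta u_{k-1}+\frac{\mu\lambda_{-1}}{\lambda}\,b_{k+1},\qquad 0\le k\le B.
\]
Substituting for $b_{k+1}$, we obtain
\begin{equation}\label{eq:system}
(r_k-s)u_k-\eta u_{k-1}-au_{k+1}=f_k,\qquad 0\le k\le B,
\end{equation}
with $f_k=\lambda_1\pi_{k+1}$.

To find $u_0$, add $a/d_{k+1}$ times the current row $k+1$ to row $k$, for $k=B-1,\dots,0$. By \eqref{eq:d}, the matrix becomes lower triangular with diagonal $d_0,\dots,d_B$. Thus \eqref{eq:system} has a unique solution for any right side $f$, and row 0 gives
\begin{equation}\label{eq:u0}
u_0=\frac1{d_0}\Big(f_0+\frac a{d_1}\Big(f_1+\frac a{d_2}\big(f_2+\cdots\big)\Big)\Big)=\sum_{k=0}^Bf_kw_k(s).
\end{equation}
In particular, $V(s)=\theta u_0/(\theta-s)$.

The other unknowns are needed only through $U=\sum_{k=1}^Bu_k$. Adding all rows of \eqref{eq:system} gives $(\lambda-s-a)U=\lambda_1\Pi+su_0$. Using the two forms of $\varphi$ in \eqref{eq:aphi} in turn,
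\[
\E\big[e^{sA}\big]=u_0+\Big(1+\frac\lambda{\mu-s}\Big)U
=u_0+\frac{(\mu+\lambda-s)(\lambda_1\Pi+su_0)}{\varphi}
=\frac{\lambda_1\big[(\mu+\lambda-s)\Pi+\mu u_0\big]}{\varphi}.
\]
Multiplying by $\theta/(\theta-s)$, as in \eqref{eq:dec}, gives \eqref{eq:mgf}.
\hfill\IEEEQED

\section{Proof of Theorem \ref{thm:avg}}\label{app:avg}
Multiply the formula for $M$ in \eqref{eq:mgf} by $\varphi$ and differentiate at $s=0$. Since $M(0)=1$, $\varphi(0)=\mu\lambda_1$ and $\varphi'(0)=-(\mu+\lambda)$,
\[
M'(0)=\frac{1+\rho}{\lambda_1}+\Big(\frac{\mu+\lambda}\theta-1\Big)\frac\Pi\mu+V'(0),\qquad
V'(0)=u_0'(0)+\frac{u_0(0)}\theta.
\]
At $s=0$ we have $a=\lambda_{-1}$ and $a'=\rho_{-1}$. By \eqref{eq:balance}, the unique solution of \eqref{eq:system} there is $u_k(0)=\pi_k$. Differentiating \eqref{eq:system} now shows that the numbers $u_k'(0)$ solve the same system at $s=0$ with right side $\pi_k+\rho_{-1}\pi_{k+1}$. Applying \eqref{eq:u0} to both right sides yields
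\[
V'(0)=\sum_{k=0}^B\Big[\pi_k+\rho_{-1}\pi_{k+1}+\frac{\lambda_1}\theta\pi_{k+1}\Big]w_k(0),
\]
which proves \eqref{eq:avg}.
\hfill\IEEEQED

\end{document}
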